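# Innovation rank and the number of noise sources of stochastic linear switched systems with i.i.d. switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realization and identification algorithms for stochastic linear switched systems with i.i.d. switching assume that the output is full rank. We determine when this holds. For a mean-square stable system with $d\ge2$ modes, $n$ states and $m$ noise sources, we express the rank of the innovation through matrix-valued zeros. The rank can depend on the switching probabilities and can exceed $m$, the sharp bound being $m+\lfloor (d-1)n/d\rfloor$. For a generic system with more outputs than noise sources, the rank is either $m$ or full. If the number of outputs exceeds the bound, the generic output is a finite autoregression, whose order we compute. Otherwise both ranks occur on open sets. For systems without inputs, we also characterize the least dimension needed to reproduce given covariances with a prescribed number of noise sources. One source always suffices, and removing $j$ sources from a regular minimal system costs exactly $\lceil dj/(d-1)\rceil$ states.

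## I. Introduction

This paper concerns the rank of the output of a *stochastic linear switched system (LSS)*

$$
\mathcal S\ \begin{cases}\mathbf x(t+1)=A_{\boldsymbol\theta(t)}\mathbf x(t)+K_{\boldsymbol\theta(t)}\mathbf v(t)\\ \mathbf y(t)=C\mathbf x(t)+F\mathbf v(t).\end{cases}\tag{1}
$$

The state $\mathbf x$, noise $\mathbf v$ and output $\mathbf y$ take values in $\mathbb R^n$, $\mathbb R^m$ and $\mathbb R^{n_y}$. The switching $\boldsymbol\theta$ is i.i.d. on $\Sigma=\{1,\dots,d\}$, $d\ge2$, with probabilities $p_\sigma>0$. We call $n$ the *dimension* and $m\ge1$ the *number of noise sources*. The system is *tall* if $n_y>m$.

**Motivation and context:** Rouphael, Mejari, Petreczky and Belkoura [1] prove existence and uniqueness of minimal LSSs in innovation form, and give a consistent algorithm for identifying them. These results assume that $\mathbf y$ is *full rank*, meaning that its innovation covariance $Q$ is invertible. We ask which systems satisfy this assumption, and how many noise sources it takes.

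For linear time-invariant (LTI) systems, the rank of $Q$ is the normal rank of the transfer function [6]. A tall LTI system therefore never has a full rank output. Moreover, Anderson and Deistler [7] showed that a generic tall LTI system has no zeros, so that its output is a finite autoregression. Both conclusions fail under switching, and we determine what replaces them.

**Contribution:** All results concern mean-square stable systems.

1. We give a formula for $\operatorname{rank}Q$ in terms of matrix zeros, and a sharp upper bound (Theorem 1).
2. For generic tall systems we show that the rank is $m$ or $n_y$, with nothing in between. We find the exact range of dimensions in which the Anderson–Deistler autoregression survives, and its order (Theorem 2).
3. We determine the trade-off between states and noise sources for given output covariances (Theorem 3 and Corollary 1).
4. We show that the covariances determine a generic tall system among those of the same size, even when its innovation form has more noise sources (Theorem 4).

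**Related work:** Innovation forms of LSSs and related classes are studied in [1]–[4]. In particular, [4] gives conditions for a system with $F=I$ to be in innovation form.

The Hilbert space behind these papers is a direct sum of full Fock spaces. It is known that its shift-invariant subspaces can have larger multiplicity than the space itself [8], [9]. This is the mechanism that allows $\operatorname{rank}Q>m$. Its algebraic counterpart is the Schreier–Lewin formula [10].

The closest predecessors of Theorem 1 are [11] and [12]. By [11], a scalar noncommutative rational function in the Fock space is outer if and only if it is nonsingular at all matrix points of the row ball. A version for square matrix polynomials is in [12]. We borrow the use of matrix points and their kernel vectors from this literature. Theorem 1 treats rectangular systems and computes the rank when zeros are present. The dimension count behind Theorem 2 is of a kind familiar from quiver representations [13]. We know of no earlier versions of Theorems 2–4 for switched systems.

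## II. Technical preliminaries

**Words and matrices:** Let $\Sigma^*$ be the set of words over $\Sigma$, with empty word $\epsilon$. For $w=\sigma_1\cdots\sigma_l$, put $|w|=l$ and
$$p_w=p_{\sigma_1}\cdots p_{\sigma_l},\qquad A_w=A_{\sigma_l}\cdots A_{\sigma_1},\qquad Z^w=Z_{\sigma_1}\cdots Z_{\sigma_l}.$$
Empty products are identities. We write $\rho$ for the spectral radius and $a_+=\max(a,0)$.

**Generic properties:** A property of tuples $(\{A_\sigma,K_\sigma\},C,F)$ of fixed size is *generic* if it holds outside a proper algebraic set. Every semialgebraic set of positive codimension lies in a proper algebraic set.

**Noise process:** As in [1], for a process $\mathbf r$ let
$$\mathbf z^{\mathbf r}_w(t)=p_w^{-1/2}\,\mathbf r(t-|w|)\,\chi\big(\boldsymbol\theta(t-|w|)\cdots\boldsymbol\theta(t-1)=w\big),$$
where $\chi$ is the indicator function. We assume that for each $t$ the components of $\mathbf z^{\mathbf v}_w(t)$, $w\in\Sigma^*$, are orthonormal. This holds for a unit-covariance white noise independent of $\boldsymbol\theta$. Since $\boldsymbol\theta$ is i.i.d., it also holds, after normalization, for the white noises of [1].

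**Shift operators:** Fix $t$ and omit it from the notation. Let $\mathcal H$ be the Hilbert space with the orthonormal basis just described. Define $S_\sigma$ on $\mathcal H$ by $S_\sigma\mathbf z_w^{\mathbf v}=\mathbf z_{w\sigma}^{\mathbf v}$, and put $S_w=S_{\sigma_l}\cdots S_{\sigma_1}$. Operators act on random vectors componentwise. The $S_\sigma$ are isometries whose ranges are orthogonal to each other and to $\mathbf v$.

The *residual* of a random vector modulo a closed subspace is the vector minus its orthogonal projection onto that subspace.

## III. Stationary LSSs and their innovations

**Definition 1.** System (1) is a *stationary LSS (sLSS)* if $\rho(\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma)<1$ and $\mathbf x=\sum_{\sigma,w}\sqrt{p_{\sigma w}}\,A_wK_\sigma\mathbf z^{\mathbf v}_{\sigma w}$.

Put $M_\sigma=[A_\sigma\ \ K_\sigma]$, $N=[C\ \ F]$ and $\boldsymbol\xi=[\mathbf x^T\ \ \mathbf v^T]^T$. The series for $\mathbf x$ gives

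$$
\mathbf x=\sum_\sigma\sqrt{p_\sigma}\,S_\sigma M_\sigma\boldsymbol\xi,\qquad \mathbf y=N\boldsymbol\xi,\qquad \mathbf z_w^{\mathbf y}=S_w\mathbf y.\tag{2}
$$

By stability, $\mathbf x$ is the only solution of the first equation in $\mathcal H^n$.

For $0\le L\le\infty$, let $\mathcal Y_L^-$ be the closed span of the components of $\mathbf z^{\mathbf y}_w$, $1\le|w|\le L$. Let $\mathcal Y_L$ be spanned by $\mathcal Y_L^-$ and the components of $\mathbf y$. Denote by $P_L$ and $Q_L$ the covariances of the residuals of $\mathbf x$ and $\mathbf y$ modulo $\mathcal Y_L^-$. We omit the index $L=\infty$.

The *innovation* $\mathbf e$ is the residual of $\mathbf y$ modulo $\mathcal Y^-$, and we put $r=\operatorname{rank}Q$. Since $S_\sigma\mathbf e$ has covariance $Q$ for each $\sigma$, the full rank condition of [1] reads $r=n_y$.

**Remark 1 (Inputs).** The systems of [1] also have a white input. Their innovation is that of the system obtained by deleting the input [2, Theorems 1 and 2]. Our results on $r$ therefore apply to them as well.

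**Lemma 1.** *Let $\mathcal V_L=\operatorname{Im}P_L$, and let $\mathcal W_L$ be the image of the covariance of the residual of $\boldsymbol\xi$ modulo $\mathcal Y_L$. Then, for $0\le L\le\infty$,*

$$
\operatorname{Im}Q_L=N(\mathcal V_L\times\mathbb R^m),\qquad
\mathcal W_L=(\mathcal V_L\times\mathbb R^m)\cap\ker N,\qquad
\mathcal V_{L+1}=\sum_\sigma M_\sigma\mathcal W_L.\tag{3}
$$

The proof is in Appendix A. The recursion (3) does not involve $p$, and $\mathcal V=\mathcal V_\infty$ is one of its fixed points. Which fixed point it is can depend on $p$.

## IV. Rank of the innovation process

### A. Matrix zeros

**Definition 2.** A *zero of size $k$* consists of matrices $Z_1,\dots,Z_d\in\mathbb R^{k\times k}$ and a nonzero matrix $W=\begin{bmatrix}X\\U\end{bmatrix}\in\mathbb R^{(n+m)\times k}$ such that

$$
X=\sum_\sigma(A_\sigma X+K_\sigma U)Z_\sigma,\qquad CX+FU=0.\tag{4}
$$

The zero is *unstable* if $\rho(\sum_\sigma p_\sigma^{-1}Z_\sigma\otimes Z_\sigma)<1$.

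For a single mode and $k=1$, this says that the Rosenbrock matrix has a kernel at the point $1/Z_1$, outside the closed unit disc.

**Theorem 1 (Rank formula).** *For every sLSS the following hold.*

1. *The space $\mathcal W$ is the sum of $\operatorname{Im}W$ over all unstable zeros. If $\mathcal W\neq0$, a single unstable zero of size $\dim\mathcal W$ has $\operatorname{Im}W=\mathcal W$.*
2. *The rank of the innovation is*
$$r=m+\dim\Big(\sum_\sigma M_\sigma\mathcal W\Big)-\dim\mathcal W\ \le\ m+\Big\lfloor\frac{d-1}{d}\,n\Big\rfloor.\tag{5}$$

*Conversely, let $n\ge1$ and $m\le n_y\le m+\lfloor(d-1)n/d\rfloor$. Then for every $p$ there is a nonempty open set of sLSSs of this size whose output is full rank.*

The proof is in Appendix B. The rank exceeds $m$ exactly when the modes together spread the unstable zero directions over a space of larger dimension. For instance, with two modes, one noise source and ten states, six outputs can be full rank, and remain so under small perturbations.

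### B. Main result on generic tall systems

**Theorem 2 (Main result: generic rank).** *Let $n\ge1$ and $q=n_y-m\ge1$. There is a proper algebraic set, independent of $p$, such that every sLSS outside it has the following properties.*

1. *Either it has no unstable zero, $\mathbf e=F\mathbf v$ and $r=m$, or it has an unstable zero and $r=n_y$.*
2. *If $dq>(d-1)n$, the first alternative holds, and there are matrices $R_w$ such that*
$$\mathbf y(t)=\sum_{1\le|w|\le L}R_w\mathbf z_w^{\mathbf y}(t)+F\mathbf v(t).\tag{6}$$
*The least possible order is*
$$L_*=\Big\lceil\log_d\frac{dq}{dq-(d-1)n}\Big\rceil.\tag{7}$$
3. *If $dq\le(d-1)n$, then (6) holds for no finite $L$.*

*Moreover, if $dq\le(d-1)n$, then for every $p$ each alternative in part 1 occurs on a nonempty open set.*

The proof is in Appendix C. That is, the Anderson–Deistler autoregression survives exactly when the number of excess outputs is greater than $(1-1/d)n$.

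**Remark 2 (Source of the extra rank).** For a generic tall system, the last $n$ outputs and modes determine the state exactly (Appendix C). However, in the predictor of [1], the coefficient of $\mathbf y(t-k)$ cannot depend on modes earlier than $t-k$. This restriction creates the extra rank.

## V. Covariance realization with a prescribed number of noise sources

Two sLSSs with the same $p$ are *equivalent* if they have the same covariances $\Lambda_w=E[\mathbf y(\mathbf z_w^{\mathbf y})^T]$, $w\in\Sigma^*$. These are the output covariances used in [1]. Equivalent systems need not have the same output distribution.

Let $\Gamma=E[\mathbf x\mathbf x^T]$. From (2),

$$
\begin{aligned}
\Gamma&=\sum_\sigma p_\sigma(A_\sigma\Gamma A_\sigma^T+K_\sigma K_\sigma^T),&\qquad \Lambda_\epsilon&=C\Gamma C^T+FF^T,\\
G_\sigma&:=A_\sigma\Gamma C^T+K_\sigma F^T,&\Lambda_{\sigma w}&=\sqrt{p_{\sigma w}}\,CA_wG_\sigma.
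\end{aligned}\tag{8}
$$

Let $n_0$ be the least dimension of a triple $(\{A_\sigma\},\{G_\sigma\},C)$ with the given products $CA_wG_\sigma$. By [5], a triple with these products has dimension $n_0$ if and only if it is span-reachable and observable, and any two such triples of dimension $n_0$ are similar. We call an sLSS *minimal* if its dimension is $n_0$. Every sLSS is equivalent to a minimal one (see Lemma 4).

Define the *effective noise count*

$$
c(\mathcal S)=\frac1d\operatorname{rank}\begin{bmatrix}K_1\ \cdots\ K_d\\ I_d\otimes F\end{bmatrix}.\tag{9}
$$

It satisfies $\operatorname{rank}F\le c(\mathcal S)\le m$, and it need not be an integer.

**Theorem 3 (States versus noise sources).** *Given an sLSS, let $c_0$ be the least value of $c$ among equivalent minimal sLSSs. For every $m'\ge1$ there is an equivalent sLSS with $m'$ noise sources. The least dimension of such a system is*

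$$
n_0+\Big\lceil\frac d{d-1}\,(c_0-m')_+\Big\rceil.\tag{10}
$$

The proof is in Appendix D. Thus the single number $c_0$ determines the whole trade-off. For LTI systems there is no such trade-off, since additional states cannot bring the number of sources below the rank of the spectral density.

Call an sLSS *regular* if $F$ has full column rank and $\ker N\cap\bigcap_\sigma\ker M_\sigma=0$. For invertible $F$ this means $\bigcap_\sigma\ker(A_\sigma-K_\sigma F^{-1}C)=0$.

**Corollary 1.** *A regular minimal sLSS of dimension $n$ with $m$ noise sources has $c_0=m$. Hence, for $0\le j<m$, the least dimension of an equivalent sLSS with $m-j$ noise sources is $n+\lceil dj/(d-1)\rceil$.*

Under the second alternative of Theorem 2, the innovation form has $n_y$ noise sources, although the data were generated by only $m$. Generically, the covariances still determine the generating system.

**Theorem 4 (Uniqueness of tall systems).** *Fix $p$, $n\ge1$ and $m<n_y$. A generic sLSS is minimal and regular. Every sLSS equivalent to it, with $m$ noise sources and dimension at most $n$, differs from it only by a change of state basis and an orthogonal transformation of the noise.*

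Both results are proved in Appendix E.

## VI. Example

Let $d=2$ and $a\ne0$, and consider two outputs driven by one noise source:
$$\mathbf y_\sigma(t)=\mathbf v(t)+a\,\chi(\boldsymbol\theta(t-1)=\sigma)\,\mathbf v(t-1),\qquad\sigma=1,2.$$
Here $A_\sigma=0$, $[K_1\ K_2]=I_2$, $C=aI_2$ and $F=[1\ \ 1]^T$. The noise is directly visible, since the output whose index differs from $\boldsymbol\theta(t-1)$ equals $\mathbf v(t)$.

Equations (4) reduce to $UZ_\sigma=-U/a$ with $U\ne0$. The spectral radius in Definition 2 is therefore at least $1/(a^2p_1p_2)$, with equality for $k=1$. By Theorem 1,
$$r=2\ \text{ if }a^2p_1p_2>1,\qquad r=1\ \text{ otherwise}.$$
For $a=3$, the same system satisfies the full rank assumption when $p_1=1/2$ and violates it when $p_1=1/10$.

## VII. Conclusion

For stationary LSSs with i.i.d. switching, the rank of the innovation is governed by unstable matrix zeros, and it can change with the switching probabilities. The factor $1-1/d$ determines the largest possible rank, the threshold for generic finite autoregressions, and the state cost of removing noise sources. We have not treated Markov switching, the computation of $c_0$ without regularity, or estimation of the rank from finite data.

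## Appendix

### A. Proof of Lemma 1

The noise $\mathbf v$ is orthogonal to $\mathbf x$ and to $\mathcal Y_L^-$. Hence the residual of $\boldsymbol\xi$ modulo $\mathcal Y_L^-$ has covariance $\operatorname{diag}(P_L,I_m)$. Write this residual as $B\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ has orthonormal components and $\operatorname{Im}B=\mathcal V_L\times\mathbb R^m$. The residual of $\mathbf y$ is $NB\boldsymbol\varepsilon$, which gives the first identity.

The space $\mathcal Y_L$ is the orthogonal sum of $\mathcal Y_L^-$ and the span of the components of $NB\boldsymbol\varepsilon$. So the residual of $\boldsymbol\xi$ modulo $\mathcal Y_L$ is $\hat{\boldsymbol\xi}_L=BR\boldsymbol\varepsilon$, where $R$ is the orthogonal projector onto $\ker NB$. Since $\operatorname{Im}BR=\operatorname{Im}B\cap\ker N$, the second identity follows.

Finally, $\mathcal Y_{L+1}^-=\bigoplus_\sigma S_\sigma\mathcal Y_L$. By (2), the residual of $\mathbf x$ modulo this space is $\sum_\sigma\sqrt{p_\sigma}S_\sigma M_\sigma\hat{\boldsymbol\xi}_L$. Thus
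$$P_{L+1}=\sum_\sigma p_\sigma M_\sigma E[\hat{\boldsymbol\xi}_L\hat{\boldsymbol\xi}_L^T]M_\sigma^T,$$
which gives the third identity. ∎

### B. Proof of Theorem 1

**Lemma 2.** *Suppose $\rho(\sum p_\sigma A_\sigma\otimes A_\sigma)<1$ and $\rho(\sum p_\sigma^{-1}Z_\sigma\otimes Z_\sigma)<1$. Then $X=\sum_\sigma A_\sigma XZ_\sigma$ implies $X=0$.*

*Proof.* Iteration gives $X=\sum_{|w|=l}A_wXZ^w$. In the Frobenius norm,
$$\|X\|^2\le\|X\|^2\Big(\sum_{|w|=l}p_w\|A_w\|^2\Big)\Big(\sum_{|w|=l}p_w^{-1}\|Z^w\|^2\Big).$$
Both sums decay geometrically in $l$. ∎

**Every unstable zero has $\operatorname{Im}W\subseteq\mathcal W$.** Let $\hat{\boldsymbol\xi}$ be the residual of $\boldsymbol\xi$ modulo $\mathcal Y$. Given an unstable zero, the series
$$\mathbf h=\sum_{w\in\Sigma^*}p_w^{-1/2}(UZ^w)^T\mathbf z^{\mathbf v}_w$$
converges in $\mathcal H^k$. It satisfies $E[\mathbf v\mathbf h^T]=U$. Checking on basis vectors gives
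$$E[(S_\sigma\mathbf g)\mathbf h^T]=p_\sigma^{-1/2}E[\mathbf g\mathbf h^T]Z_\sigma\qquad(\mathbf g\in\mathcal H).\tag{11}$$

By (2) and (11), $X'=E[\mathbf x\mathbf h^T]$ solves $X'=\sum_\sigma(A_\sigma X'+K_\sigma U)Z_\sigma$. Lemma 2 gives $X'=X$. Hence $E[\boldsymbol\xi\mathbf h^T]=W$ and $E[\mathbf y\mathbf h^T]=NW=0$. By (11), $\mathbf h$ is orthogonal to all of $\mathcal Y$. Therefore $W=E[\hat{\boldsymbol\xi}\mathbf h^T]$, and the columns of this matrix lie in $\mathcal W$.

**One zero spans $\mathcal W$.** Suppose $\mathcal W\ne0$. Let $\mathcal E$ be the span of the components of $\hat{\boldsymbol\xi}$, and let the column $\boldsymbol\varepsilon$ be an orthonormal basis of $\mathcal E$. Then $\hat{\boldsymbol\xi}=W\boldsymbol\varepsilon$, where $W=E[\boldsymbol\xi\boldsymbol\varepsilon^T]$ has full column rank and image $\mathcal W$. Put
$$T_\sigma=E[(S_\sigma\boldsymbol\varepsilon)\boldsymbol\varepsilon^T],\qquad Z_\sigma=\sqrt{p_\sigma}\,T_\sigma.$$

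Since $\boldsymbol\varepsilon\perp\mathcal Y$, we have $NW=0$. Since also $S_\sigma\mathcal Y\subseteq\mathcal Y$,
$$E[(S_\sigma\boldsymbol\xi)\boldsymbol\varepsilon^T]=E[(S_\sigma\hat{\boldsymbol\xi})\boldsymbol\varepsilon^T]=WT_\sigma.$$
Multiplying the first equation of (2) by $\boldsymbol\varepsilon^T$ and taking expectations now gives (4).

It remains to show that this zero is unstable. The matrix $T_\sigma$ represents the compression of $S_\sigma^*$ to $\mathcal E$. For $g\in\mathcal E$, put $a_l(g)=\sum_{|w|=l}\|T^wg\|^2$. Then
$$a_{l+1}(g)\le\sum_{|w|=l}\sum_\sigma\|S_\sigma^*T^wg\|^2\le a_l(g).\tag{12}$$

Suppose the maximum of $a_l$ on the unit sphere of $\mathcal E$ equals $1$ for every $l$. The sets of maximizers are compact and nested, so some unit vector $g$ has $a_l(g)=1$ for all $l$. Equality in (12) gives $T^wg=S_w^*g$ for all $w$, by induction. But $\sum_{|w|=l}\|S_w^*g\|^2$ is the squared norm of the part of $g$ on words of length at least $l$, which tends to zero. This is a contradiction.

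Hence $a_l(g)\le\gamma\|g\|^2$ for all $g$, for some $l$ and some $\gamma<1$. Then $a_{jl}(g)\le\gamma^j\|g\|^2$, so $\rho(\sum T_\sigma\otimes T_\sigma)<1$. This proves part 1.

**Part 2.** By (3) and the rank–nullity theorem, $r=m+\dim\mathcal V-\dim\mathcal W$, where $\mathcal V=\sum_\sigma M_\sigma\mathcal W$. The bound follows from $\dim\mathcal W\ge\dim\mathcal V/d$ and $\dim\mathcal V\le n$.

**The converse.** Put $i=n+m-n_y$, so that $di\ge n$. Label the noise coordinates $1,\dots,m$ and the state coordinates $m+1,\dots,m+n$, with unit vectors $b_j$. Let $M_\sigma b_j=b_{m+d(j-1)+\sigma}$ if this index is at most $m+n$, and $M_\sigma b_j=0$ otherwise. Let $N$ delete the coordinates $1,\dots,i$. The $A_\sigma$ are strictly lower triangular, so this is an sLSS.

The columns of $W=[b_1\cdots b_i]$ form a basis of $\ker N$. The matrix $[M_1W\cdots M_dW]$ has rank $n$, because $di\ge n$. Let $(Z_\sigma)_{jl}=1$ if $l=m+d(j-1)+\sigma\le i$, and let all other entries be zero. Then (4) holds. The $Z_\sigma$ are strictly upper triangular, so this zero is unstable.

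Since $N$ has full row rank, a basis $W$ of its kernel can be chosen continuously for nearby systems. Since $[M_1W\cdots M_dW]$ has full row rank, a solution $\{Z_\sigma\}$ of (4) can be chosen continuously too. So all nearby systems are stable and have an unstable zero with $\sum_\sigma\operatorname{Im}M_\sigma W=\mathbb R^n$. For them $\mathcal V=\mathbb R^n$, and $r=\operatorname{rank}N=n_y$. ∎

### C. Proof of Theorem 2

Generically the top $m\times m$ block of $F$ is invertible. An invertible output transformation, rational in $F$, then gives
$$F=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad C=\begin{bmatrix}C_1\\C_2\end{bmatrix},\qquad\bar A_\sigma:=A_\sigma-K_\sigma C_1.\tag{13}$$
This does not change the spaces $\mathcal Y_L^-$. Together with the original $F$, the matrices $\bar A_\sigma,K_\sigma,C_1,C_2$ are birational coordinates, so genericity can be checked in them. Equations (3) become
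$$\mathcal V_{L+1}=\sum_\sigma\bar A_\sigma(\mathcal V_L\cap\ker C_2),\qquad\operatorname{rank}Q_L=m+\dim C_2\mathcal V_L.\tag{14}$$

**Lemma 3.** *For generic $(\{\bar A_\sigma\},C_2)$, every nonzero subspace $\mathcal V$ with $\mathcal V=\sum_\sigma\bar A_\sigma(\mathcal V\cap\ker C_2)$ satisfies $\dim C_2\mathcal V=q$.*

*Proof.* Put $\mathcal U=\mathcal V\cap\ker C_2$, $k=\dim\mathcal V$ and $u=\dim\mathcal U$. Then $u\ge1$ and $k\le du$. Suppose $\dim C_2\mathcal V=k-u<q$.

Pairs $\mathcal U\subseteq\mathcal V$ with these dimensions form a manifold of dimension $k(n-k)+u(k-u)$. For a fixed pair, the conditions $\bar A_\sigma\mathcal U\subseteq\mathcal V$ for all $\sigma$ and $C_2\mathcal U=0$ are $du(n-k)+qu$ independent linear equations. The parameters admitting such a pair therefore form a semialgebraic set of codimension at least
$$(du-k)(n-k)+u\,(q-(k-u))>0.$$
There are finitely many choices of $(k,u)$. ∎

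**Part 1.** Since $F$ is injective, (3) shows that $\mathcal V=0$ if and only if $\mathcal W=0$. By Theorem 1, this means that there is no unstable zero. In that case $P=0$ and $\mathbf e=F\mathbf v$. Otherwise Lemma 3 and (14) give $r=m+q$.

For parts 2 and 3, note that $\mathcal V_0=\sum_{w,\sigma}\operatorname{Im}A_wK_\sigma$ is generically $\mathbb R^n$. Also, (6) holds if $\mathcal V_L=0$. It fails if $C_2\mathcal V_L\ne0$, because (6) implies $Q_L=FF^T$.

**Part 2.** Put $k_0=n$ and $k_{L+1}=d(k_L-q)_+$. With $\kappa=dq/(d-1)>n$, we have
$$k_L=\big(\kappa-d^L(\kappa-n)\big)_+.$$
This sequence decreases strictly until it first vanishes, at $L=L_*$. We claim that generically $\dim\mathcal V_L=k_L$ and $C_2$ has maximal rank on $\mathcal V_L$, for all $L\le L_*$.

To construct one such system, choose decreasing subspaces $\mathcal V_L$ of dimensions $k_L$, and choose $C_2$ of maximal rank on each. The subspaces $\mathcal U_L=\mathcal V_L\cap\ker C_2$ decrease, and $d\dim\mathcal U_L=k_{L+1}$. Hence there is a linear isomorphism $\mathcal U_0^d\to\mathcal V_1$ that maps $\mathcal U_L^d$ onto $\mathcal V_{L+1}$ for every $L<L_*$. Write it as $(u_\sigma)\mapsto\sum_\sigma\bar A_\sigma u_\sigma$, and extend the $\bar A_\sigma$ arbitrarily to $\mathbb R^n$.

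In this example, both maps used in each step of (14) have maximal rank, namely $C_2|_{\mathcal V_L}$ and $\mathcal U_L^d\to\mathbb R^n$. By induction on $L$, bases of $\mathcal V_L$ and $\mathcal U_L$ can be chosen as rational functions of the parameters, regular at the example. Maximal rank then holds generically, which proves the claim.

Thus $\mathcal V_{L_*}=0$, whereas $C_2\mathcal V_L\ne0$ for $L<L_*$. This gives (6) and (7). It also gives $P=0$, so the first alternative holds.

**Part 3.** Here $q<n$ and $d(n-q)\ge n$. Generically $C_2$ is onto and $\sum_\sigma\bar A_\sigma\ker C_2=\mathbb R^n$. So $\mathcal V_L=\mathbb R^n$ for all finite $L$, and (6) fails.

**The open sets.** Theorem 1 provides an open set with $r=n_y$. For the other alternative, take the nonempty open set on which both $\{A_\sigma\}$ and $\{\bar A_\sigma\}$ are mean-square stable. A zero satisfies $U=-C_1X$ and $X=\sum_\sigma\bar A_\sigma XZ_\sigma$, so by Lemma 2 it cannot be unstable. ∎

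**Justification of Remark 2.** In the coordinates (13), split the output into blocks $\mathbf y^1,\mathbf y^2$. Then
$$\mathbf x(t+1)=\bar A_{\boldsymbol\theta(t)}\mathbf x(t)+K_{\boldsymbol\theta(t)}\mathbf y^1(t),\qquad\mathbf y^2(t)=C_2\mathbf x(t).$$
There are finitely many mode sequences of length $n$. For each, the $n$-step observability matrix has rank $n$ when all $\bar A_\sigma$ equal one matrix observable from $C_2$. So all these matrices generically have rank $n$.

### D. Proof of Theorem 3

**Lemma 4.** *An sLSS of dimension $n$ with $m$ noise sources is equivalent to a minimal sLSS $\mathcal S'$ with $c(\mathcal S')\le m+\frac{d-1}d(n-n_0)$.*

*Proof.* By (8), $\operatorname{Im}\Gamma$ is invariant under every $A_\sigma$ and contains every $\operatorname{Im}K_\sigma$. Restrict the system to this subspace, and then factor out the unobservable subspace. This preserves stability, $\mathbf y$ and $m$, and does not increase $n$. We may therefore assume that $\Gamma\succ0$ and that the system is observable.

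The invariant subspace $\mathcal R=\sum_{w,\sigma}\operatorname{Im}A_wG_\sigma$ then has dimension $n_0$. Put $s=n-n_0$, and choose a basis in which $\mathcal R=\mathbb R^{n_0}\times0$ and $\Gamma=\operatorname{diag}(\Gamma',I_s)$. Separating the first $n_0$ rows and columns of $M_\sigma$, and the first $n_0$ columns of $N$, write
$$M_\sigma=\begin{bmatrix}A'_\sigma&K'_\sigma\\0&H_\sigma\end{bmatrix},\qquad N=[C'\ \ F'],\qquad G_\sigma=\begin{bmatrix}G'_\sigma\\0\end{bmatrix}.$$

The leading blocks of (8) are exactly the equations (8) for $\mathcal S'=(\{A'_\sigma,K'_\sigma\},C',F')$, with state covariance $\Gamma'$ and the same $\Lambda_w$. So $\mathcal S'$ is an equivalent minimal sLSS with $s+m$ noise sources. The remaining blocks read
$$\sum_\sigma p_\sigma K'_\sigma H_\sigma^T=0,\qquad F'H_\sigma^T=0,\qquad\sum_\sigma p_\sigma H_\sigma H_\sigma^T=I_s.$$

By the first two equations, the matrix in (9) for $\mathcal S'$ annihilates $[p_1H_1\cdots p_dH_d]^T$. By the third, the latter matrix has rank $s$. Hence $d\,c(\mathcal S')\le d(s+m)-s$. ∎

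**Lemma 5.** *Let $\mathcal S$ be an sLSS of dimension $n$. Suppose the integers $m'\ge1$ and $s\ge0$ satisfy $(d-1)s\ge d(c(\mathcal S)-m')$. Then $\mathcal S$ is equivalent to an sLSS of dimension $n+s$ with $m'$ noise sources.*

*Proof.* Call a random vector *white* if the components of all its shifts by $S_w$, $w\in\Sigma^*$, are orthonormal.

Rotate the noise so that $F=[F^1\ \ 0]$, where $F^1$ has full column rank $a$. Split $K_\sigma=[K_\sigma^1\ \ K_\sigma^2]$ and $\mathbf v=(\mathbf v^1,\mathbf v^2)$ accordingly. Put $b=\operatorname{rank}[K_1^2\cdots K_d^2]$, so that $d\,c(\mathcal S)=da+b$.

The components of $\sum_\sigma\sqrt{p_\sigma}K^2_\sigma S_\sigma\mathbf v^2$ span a space of dimension $b$. Write this vector as $H\boldsymbol\zeta$, where $\boldsymbol\zeta$ is an orthonormal basis of that space. The pair $(\mathbf v^1,\boldsymbol\zeta)$ is white, because the components of $S_w\boldsymbol\zeta$ lie in the span of those of $\mathbf z^{\mathbf v^2}_{\sigma w}$, $\sigma\in\Sigma$. Equations (2) become
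$$\mathbf x=\sum_\sigma\sqrt{p_\sigma}\,S_\sigma(A_\sigma\mathbf x+K_\sigma^1\mathbf v^1)+H\boldsymbol\zeta,\qquad\mathbf y=C\mathbf x+F^1\mathbf v^1.\tag{15}$$
Iteration expresses $\mathbf y$ as a convergent series in the shifts of $(\mathbf v^1,\boldsymbol\zeta)$. So replacing this pair by any other white pair of the same sizes leaves every $\Lambda_w$ unchanged.

We build such a pair from a noise $\mathbf v'$ with components $g_1,\dots,g_{m'}$. Enumerate the orthonormal basis of its Hilbert space by
$$g_{m'+d(j-1)+\sigma}=S_\sigma g_j,\qquad j\ge1,\ \sigma\in\Sigma.$$
Call $g_j$ the parent of $S_\sigma g_j$. For $l>m'$, the parent of $g_l$ has index $\lceil(l-m')/d\rceil<l$.

Put $i=m'+s-a$. The hypothesis says that $di\ge s+b$. Hence all proper ancestors of $g_l$, for $l\le m'+s+b$, have index at most $i$. It follows that no component of
$$\mathbf v^1=(g_{i+1},\dots,g_{m'+s}),\qquad\boldsymbol\zeta=(g_{m'+s+1},\dots,g_{m'+s+b})$$
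is an ancestor of another. Their shifts are therefore distinct basis vectors, and this pair is white.

Use this pair in (15), and append $g_{m'+1},\dots,g_{m'+s}$ to the state. Each component of $\mathbf v^1$ is now a component of $\mathbf v'$ or an appended state. Each appended state, and each component of $\boldsymbol\zeta$, has the form $S_\sigma g_j$ with $j\le i\le m'+s$. The extended equations thus have the form (2), with noise $\mathbf v'$.

The new state matrices are block triangular. Their diagonal blocks are $A_\sigma$ and strictly lower triangular matrices, so the new system is stable. ∎

Lemma 4 shows that an equivalent system of dimension $n'$ with $m'$ sources satisfies $n'\ge n_0$ and $c_0\le m'+\frac{d-1}d(n'-n_0)$. So (10) is a lower bound. Lemma 5, applied to a minimal system with $c=c_0$, shows that it is attained. ∎

### E. Proofs of Corollary 1 and Theorem 4

Let $\mathcal S$ be regular and minimal, and let $\mathcal S'$ be an equivalent minimal sLSS. After a change of basis, they share $A_\sigma$, $G_\sigma$ and $C$. With $\Pi=\Gamma'-\Gamma$, equations (8) give

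$$
\begin{gathered}
F'F'^T=FF^T-C\Pi C^T,\qquad K'_\sigma F'^T=K_\sigma F^T-A_\sigma\Pi C^T,\\
\Pi=\sum_\sigma p_\sigma\big(A_\sigma\Pi A_\sigma^T+K'_\sigma K_\sigma'^T-K_\sigma K_\sigma^T\big).
\end{gathered}\tag{16}
$$

If $F'^T\eta=0$, the first line shows that the vector $(\Pi C^T\eta,\,-F^T\eta)$ is annihilated by $N$ and by every $M_\sigma$. By regularity,
$$F'^T\eta=0\quad\Longrightarrow\quad F^T\eta=0\ \text{ and }\ \Pi C^T\eta=0.\tag{17}$$

**Corollary 1.** By (17), $c(\mathcal S')\ge\operatorname{rank}F'\ge\operatorname{rank}F=m=c(\mathcal S)$. Thus $c_0=m$, and Theorem 3 applies. ∎

**Theorem 4.** Regularity is generic, since $n_y>m$. Minimality is a rank condition on matrices that are rational in the parameters. It holds for the mode-independent shift register with $\mathbf y_1(t)=\mathbf v_1(t)+\mathbf v_1(t-n)$ and all other outputs zero. So minimality is generic too.

Let $\mathcal S$ be regular and minimal, in the coordinates (13). Let $\mathcal S'$ be equivalent to it, with $m$ sources and dimension at most $n$. Then $\mathcal S'$ is minimal. Since $\dim\ker F'^T\ge q$, (17) gives $\ker F'^T=\ker F^T$ and $C_2\Pi=0$. Hence $F'=\begin{bmatrix}F_1'\\0\end{bmatrix}$ with $F_1'$ invertible.

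By the first line of (16),
$$R:=F_1'F_1'^T=I-C_1\Pi C_1^T,\qquad K'_\sigma F_1'^T=K_\sigma R-\bar A_\sigma\Pi C_1^T.$$
Substituting into the second line gives
$$\Pi=\sum_\sigma p_\sigma\bar A_\sigma Y\bar A_\sigma^T,\qquad Y=\Pi+\Pi C_1^TR^{-1}C_1\Pi.\tag{18}$$

We show that generically (18) and $C_2\Pi=0$ force $\Pi=0$. Let $\delta_k$ be the dimension of the manifold of symmetric $n\times n$ matrices of rank $k\ge1$. Fix $C_1$ and a point $\Pi$ of this manifold with $R$ invertible. This fixes $Y$.

Consider the map $\{\bar A_\sigma\}\mapsto\sum_\sigma p_\sigma\bar A_\sigma Y\bar A_\sigma^T$. At a solution of (18), its derivative in the direction $\{T\bar A_\sigma\}$ is $T\Pi+\Pi T^T$. As $T$ varies, these matrices fill the tangent space of the manifold at $\Pi$. The derivative thus has rank at least $\delta_k$ at every solution, so the solutions $\{\bar A_\sigma\}$ form a set of codimension at least $\delta_k$.

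The condition $C_2\Pi=0$ imposes $qk$ further equations, on the independent parameter $C_2$. As $\Pi$ ranges over $\delta_k$ dimensions, the parameters admitting a solution of rank $k$ therefore form a semialgebraic set of codimension at least $qk>0$.

So generically $\Pi=0$. Then $F_1'$ is orthogonal, $F'=FF_1'$ and $K_\sigma'=K_\sigma F_1'$. ∎
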